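# How Far Can an Unchanged Score Be Calibrated? Minimax Rates for Conformal Prediction by Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal predictor can approach conditional coverage by transforming its score or by calibrating the original score locally. Existing comparisons of these routes rest on upper bounds for particular algorithms. We determine their minimax rates, up to logarithms. We model local calibration as any rule that sees the $N$ calibration scores only by comparing them with the candidate's score. This includes randomly localized conformal prediction (RLCP) with every kernel. Suppose that the conditional score quantile is $\beta$-Hölder on $[0,1]^d$, with $\beta>1$. The best distribution-free valid comparison rule has error $N^{-\beta/(3\beta+d-1)}$, polynomially larger than the error $N^{-\beta/(2\beta+d)}$ of score adaptation. For rules that return sublevel sets of the score, the same formula holds with $\beta$ capped at two. We construct a deterministic rule attaining this rate, which improves the known guarantee $N^{-1/(d+2)}$ to $N^{-2/(d+5)}$ for twice differentiable quantiles. Its validity rests on a new tiling lemma in convex geometry. Finally, marginal validity forces an error of order at least $N^{-1/3}$ at every regular law with a smooth nonconstant quantile, even if the localizer is designed with knowledge of that law. Learned localization therefore matches the exponent of score adaptation exactly when $\beta\le d$.

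## 1 Introduction

Split conformal prediction thresholds a score $S(x,y)$ at one value for all covariates (Vovk et al., 2005). Conditional coverage requires the threshold $q(x)$, the conditional $(1-\alpha)$-quantile of the score. Anonymous (2027) asks how $N$ labels should be spent to close this gap. One route subtracts an estimate of $q$ from the score and calibrates globally. The other keeps the score and calibrates locally with RLCP (Hore and Barber, 2025). For a $\beta$-Hölder quantile with $\beta\ge1$, that paper bounds the two errors by $N^{-\beta/(2\beta+d)}$ and $N^{-1/(d+2)}$, up to logarithms. It points out that upper bounds do not order the routes, and it leaves learned localization open.

A lower bound for RLCP alone would not settle the matter, since another way of calibrating the same score might do better. We therefore study the feature that such methods share: to decide on a candidate with score $t$, they ask only *which calibration scores are at least $t$*. We allow any use of these answers, of the covariates and of randomization, and call the result a *comparison rule*.

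There are three results.

**1** Comparisons lose a power of $N$. For $\beta>1$, no comparison rule has a worst-case exponent above $\beta/(3\beta+d-1)$. If it returns sublevel sets of the score, its exponent is also at most $2/(d+5)$ (Theorem 2).

**2** Both limits are attained in every dimension, with finite-sample marginal validity (Theorems 4 and 5). An unchanged score can thus be calibrated polynomially more accurately than existing guarantees show.

**3** No valid comparison rule beats $N^{-1/3}$ at any single regular law with a smooth nonconstant quantile (Theorem 3). This determines the exponent of learned localization, $\min\{1/3,\beta/(2\beta+d)\}$, and completes the ordering of the routes (Theorem 7).

**Related work.** The closest results are the fixed-score RLCP bounds of Anonymous (2027), Conrad et al. (2026) and Min et al. (2026). Their exponents stop at $1/(d+2)$. Lei and Wasserman (2014), He and Yang (2026) and Isaev et al. (2026) give minimax results for prediction bands, forecasting scores and scalar thresholds, respectively. These do not concern the cost of using only comparisons.

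Several ingredients come from elsewhere. The exponent $\beta/(3\beta+d-1)$ is known for estimating one smooth decision boundary under a margin condition (Mammen and Tsybakov, 1999). Langford et al. (2006) reduce quantile regression to classification level by level. Monotone comparison rules are the stack filters of Wendt et al. (1986), and our saturation argument uses the touching paraboloids of Korovkin (1960). Our first construction is a discrete relative of the randomized dual test of Gibbs et al. (2025). Our second draws on multiscale residual constraints (Davies and Kovac, 2001) and on min–max formulas for quantile fits (Mösching and Dümbgen, 2020; Ghoshal and Chatterjee, 2026). Its tiling lemma adapts Macbeath-region covers and their pairing with polar regions (Arya et al., 2019; Abdelkader and Mount, 2026). Those works approximate a fixed convex body, whereas we need a partition that respects an arbitrary order of balls.

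**Data and scores.** Fix $\alpha\in(0,1)$ and $\mathcal X=[0,1]^d$. Write $Z=S(X,Y)$, and let $(X_i,Z_i)_{i\le N}$ and the test pair $(X,Z)$ be i.i.d. with law $P$. Let $F(\cdot\mid x)$ be the conditional distribution function of $Z$, let $q(x)$ be its $(1-\alpha)$-quantile, and put $u_t(x)=P(Z\ge t\mid X=x)$. We use the regularity conditions of Anonymous (2027, Section D.2).

**A 1.** *For every $x$, $F(\cdot\mid x)$ has a density that is at most $\sigma_{\rm up}$ on $\mathbb R$ and at least $\sigma_{\rm low}$ on $[q(x)-r_0,q(x)+r_0]$.*

**A 2** $(\beta)$**.** *$P_X$ has a density in $[p_{\min},p_{\max}]$. The derivatives of $q$ of orders $0,\dots,s=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $s$ are $(\beta-s)$-Hölder with constant $L$.*

Let $\mathcal P_\beta$ be the class of laws satisfying both. The constants are positive and nondegenerate: $\sigma_{\rm low}<\sigma_{\rm up}$, $\sigma_{\rm low}r_0<\alpha\wedge(1-\alpha)$ and $p_{\min}\le1\le p_{\max}$. Unless stated otherwise, $c$, $C$ and $\lesssim$ depend only on these constants and on $(\alpha,\beta,d)$.

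A procedure *accepts* a set of score values at each $x$ and returns the labels whose scores it accepts. It is *valid* if it accepts $Z$ at $X$ with probability at least $1-\alpha$ under every law for which $Z$ has no atoms. The oracle accepts $t$ exactly when $t\le q(x)$. Let $\mathcal E$ be the event that the procedure and the oracle disagree on the test pair, and define

$$\mathcal R(P)^2=2\,\mathbb E\big[|V|\,\mathbb 1_{\mathcal E}\big],\qquad V=F(Z\mid X)-(1-\alpha).\tag{1}$$

Under A 1, $V$ is uniform on an interval of length one, independently of $X$ and of the fitted procedure. If the procedure accepts exactly the values $t\le T(x)$, it follows that

$$\mathcal R(P)^2=\mathbb E\big[\{F(T(X)\mid X)-(1-\alpha)\}^2\big].$$

So $\mathcal R$ is then the root mean square conditional-coverage error. For general sets, $2\mathcal R^2$ bounds the mean square of the conditional probability of the symmetric difference with the oracle. In particular it bounds the mean square coverage error, and $\mathbb P(\mathcal E)\le\sqrt2\,\mathcal R$.

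## 2 Comparison Rules and Their Limits

Put $A_t=\{i\le N:Z_i\ge t\}$, and let $U$ denote independent randomization.

**Definition 1** (Comparison rule)**.** *A* comparison rule *accepts $t$ at $x$ exactly when $g(x,X_{1:N},U;A_t)=1$, for a measurable $\{0,1\}$-valued map $g$. It is a* threshold comparison rule *if $g$ is nondecreasing in its set argument.*

A threshold comparison rule accepts exactly the values $t\le T(x)$, where $T(x)=\max_{A:g(A)=1}\min_{i\in A}Z_i\in[-\infty,\infty]$. Conversely, a comparison rule that returns a sublevel set for every score vector must have a nondecreasing $g$.

A weighted conformal quantile accepts $t$ when $w_{N+1}+\sum_{i\in A_t}w_i>\alpha$. It is a threshold comparison rule whenever the weights are nonnegative functions of the covariates and the randomization. This covers split, Mondrian and weighted conformal prediction, RLCP with any kernel, and averages of RLCP p-values. The same test with signed weights is still a comparison rule. Quantile subtraction is not one, because it compares each $Z_i$ with a different level, $t+\widehat q(X_i)-\widehat q(x)$.

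**Theorem 2** (Minimax lower bounds)**.** *Let $\beta>0$ and $N\ge1$. Whether or not the procedure is valid,*

$$\sqrt2\sup_{P\in\mathcal P_\beta}\mathcal R(P)\ \ge\ \sup_{P\in\mathcal P_\beta}\mathbb P(\mathcal E)\ \ge\ cN^{-\gamma}$$

*holds with*

*(i) $\gamma=\beta/(2\beta+d)$ for every procedure;*

*(ii) $\gamma=\beta/(3\beta+d-1)$ for every comparison rule;*

*(iii) $\gamma=2/(d+5)$ for every threshold comparison rule, even if $q$ is known to be additive and of degree at most two.*

Part (i) is the classical rate of Stone (1982). Part (ii) holds because the quantile can be moved by $\varepsilon$ on a cube of side $h$ while each single function $u_t$ changes only on a slab of volume about $\varepsilon h^{d-1}$. The sample reveals this change, but no single set $A_t$ does.

The next bound concerns one law at a time, and the rule may be chosen with full knowledge of it.

**Theorem 3** (Cube-root barrier)**.** *Let $P$ satisfy A 1, and suppose that the law of $q(X)$ is not singular with respect to Lebesgue measure. There is $c_P>0$ such that, for every $N\ge1$, every valid comparison rule satisfies*

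$$\mathcal R(P)\ge c_PN^{-1/3}.$$

The hypothesis holds whenever $q$ is nonconstant and continuously differentiable and $P_X$ has a positive density. Both theorems are proved in Section A.

## 3 Optimal Calibration of a Fixed Score

Both constructions use a bandwidth $h$ and the quantities

$$\varepsilon=h^\beta,\qquad \lambda=(\log N)/\varepsilon.\tag{2}$$

**1. Increments of a classification cost.** Let $\beta>1$ and $h^{-1}=\lceil(N/\log N)^{1/(3\beta+d-1)}\rceil$. Partition $\mathcal X$ into cubes of side $h$. Put $X_{N+1}=x$, and let $I\subset\{1,\dots,N+1\}$ index the covariates in the cube of $x$. Let $\mathcal B$ consist of the sets $\{i\in I:p(X_i)\ge0\}$, where $p$ is a polynomial of degree at most $s$. For $A\subset I$, define

$$\Phi(A)=\min_{B\in\mathcal B}\Big\{|A\setminus B|+\alpha|B|+\lambda\,\mathbb 1_{\{B\notin\{\varnothing,I\}\}}\Big\}.\tag{3}$$

With $U$ uniform on $(0,1)$ and $A=A_t\cap I$, reject $t$ when

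$$U<\Phi(A\cup\{N+1\})-\Phi(A).\tag{4}$$

**Theorem 4** (An optimal comparison rule)**.** *Rule (4) has marginal coverage exactly $1-\alpha$ for all exchangeable data with almost surely distinct scores. For $\beta>1$ and all large $N$,*

$$\sup_{P\in\mathcal P_\beta}\mathcal R(P)\lesssim(\log N/N)^{\beta/(3\beta+d-1)}.$$

The proof is in Section B. Ties can be broken at random in the usual way.

**2. Certified balls.** Rule (4) need not return a sublevel set, so for a residual score it need not return an interval. The next rule does, and it is deterministic.

A *simplex* will mean a relatively open simplex of any dimension in $\mathbb R^d$. Let $1<\beta\le2$, and set

$$h=\Big(\frac{\log^{d+2}N}{N}\Big)^{1/(3\beta+d-1)},\qquad \Lambda=\frac h\varepsilon,\qquad M=C_dh^{-d}\Lambda\log^{d+1}(2\Lambda),\qquad \alpha'=\alpha-\frac{M(\lambda+1)}{N+1},\tag{5}$$

with $C_d$ from Lemma 6 below. Take $N$ large enough that $h\le1$ and $\alpha'\ge0$. Call a ball $B$ *certified at level $t$* if

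$$\sum_{i\le N:\,X_i\in W}\big(\mathbb 1_{\{Z_i\ge t\}}-\alpha'\big)\le\lambda\qquad\text{for every simplex }W\subset B.\tag{6}$$

Reject $t$ at $x$ if at least one of the balls

$$B(c;x)=\{z:|z-c|^2\le|x-c|^2+h^2\},\qquad |c-x|\le\Lambda h,\tag{7}$$

is certified at level $t$. Enlarging $A_t$ can only remove certificates, so this is a threshold comparison rule. It is measurable because, for each $A_t$, the condition is semialgebraic in the covariates. Let $T(x)$ be its threshold.

The balls are off centre, with $x$ just inside their boundary. A ball whose centre lies downhill from $x$ follows the level surface of $q$, and this removes the first-order bias. Define

$$\rho(x)=\prod_{j=1}^d\min\Big\{1,\frac{\max\{x_j\wedge(1-x_j),\,\varepsilon\}}{h}\Big\},$$

which equals one on $[h,1-h]^d$.

**Theorem 5** (An optimal threshold rule)**.** *Rule (6)–(7) has marginal coverage at least $1-\alpha$ for all exchangeable data. For $1<\beta\le2$, $P\in\mathcal P_\beta$ and all large $N$, with probability at least $1-2N^{-2}$,*

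$$|T(x)-q(x)|\wedge r_0\le C\varepsilon/\rho(x)\qquad\text{for every }x\in\mathcal X.\tag{8}$$

*Moreover, $\sup_{P\in\mathcal P_\beta}\mathcal R(P)\lesssim\varepsilon\le N^{-\beta/(3\beta+d-1)}\log^2N$.*

For an absolute residual score, (8) also bounds the oracle-relative length error by $C\varepsilon$, uniformly on $[h,1-h]^d$.

The difficult part is validity. Certified balls overlap, and each is certified at a different data-dependent level. The following lemma turns them into a small number of disjoint tests of the form (6).

**Lemma 6** (Ordered tiling)**.** *Let $1\le\Lambda\le D$. Let $x_1,\dots,x_p\in[0,D]^d$ and $|c_i-x_i|\le\Lambda$, and put $B_i=\{z:|z-c_i|^2\le|x_i-c_i|^2+1\}$. Then the points can be covered by at most $C_dD^d\Lambda\log^{d+1}(2\Lambda)$ disjoint simplices, each of which, say $W$, has an index $j$ such that*

$$W\subset B_j,\qquad x_i\in W\ \Longrightarrow\ i\ge j.$$

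*The constant $C_d$ depends only on $d$.*

A grid of mesh about $1/\Lambda$ would use $D^d\Lambda^d$ cells. Reducing $\Lambda^d$ to $\Lambda$ is what gives the optimal rate. The lemma and the theorem are proved in Section C.

## 4 Comparison of the Routes

A *learned comparison rule* splits the budget as $N=n+m$. It uses the first fold in any way to choose a valid comparison rule, which it then applies to the second fold. RLCP is of this form when its metric, representation, kernel or bandwidth is fitted on a separate fold.

Say that a family of valid procedures has *exponent* $\gamma$ if, for all large $N$,

$$cN^{-\gamma}\le\inf_{\text{family}}\ \sup_{P\in\mathcal P_\beta}\mathcal R(P)\le CN^{-\gamma}\log^2N.$$

**Theorem 7** (Minimax ordering)**.** *For $\beta\le1$, all four families below have exponent $\beta/(2\beta+d)$. For $\beta>1$, with $\bar\beta=\beta\wedge2$, their exponents are:*

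| Valid procedures | Exponent |
|---|---|
| Threshold comparison rules | $\bar\beta/(3\bar\beta+d-1)$ |
| All comparison rules | $\beta/(3\beta+d-1)$ |
| Learned comparison rules, threshold or not | $\min\{1/3,\ \beta/(2\beta+d)\}$ |
| All procedures, attained by quantile subtraction | $\beta/(2\beta+d)$ |

The proof is in Section D. The last row is the known benchmark.

**Reading the exponents.** Without a learning fold, local calibration is rate-optimal exactly when $\beta\le1$. With one, it is rate-optimal exactly when $\beta\le d$, and the optimal procedure is simple: bin the covariates by an estimate of $q$ and calibrate within bins. For $d=2$ and $\beta=4$, the four exponents are $2/7<4/13<1/3<2/5$. The known RLCP exponent is $1/4$.

The lower bounds also settle the comparison for structured quantiles. For additive maps, Anonymous (2027, Corollary 24) obtains the exponent $\beta/(2\beta+1)$ by score adaptation. By Theorem 2(iii), no threshold comparison rule exceeds $2/(d+5)$ on these maps. By Theorem 3, no learned comparison rule reaches $\beta/(2\beta+1)$ when $\beta>1$.

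## 5 Conclusion

Calibration by comparisons has its own minimax theory. It can exploit smoothness beyond the Lipschitz class while remaining distribution-free valid. However, each decision draws only on observations near one level surface of the quantile, and this costs a power of the sample size. Learning the localizer recovers the loss down to $N^{-1/3}$, where marginal validity prevents further gains.

**Limitations.** The bounds match up to logarithms, and the optimal rules are tuned to $\beta$. Their constants depend on $d$, and we make no claim of practical efficiency. The lower bounds for comparison rules do not apply to methods that also use the calibration labels to refit the score. Examples are the method of Gibbs et al. (2025) and the level-corrected method of Guan (2023), which Hore and Barber (2025) identify as full conformal prediction with a modified score.

## A Proofs for Section 2

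Throughout the appendices, $\eta=\{\alpha\wedge(1-\alpha)\}/2$.

### A.1 What one level reveals

Fix a comparison rule and $P_X$. For $u:\mathcal X\to[0,1]$, form a random set $A$ by including each $i$ with probability $u(X_i)$, independently given the covariates. Let $\pi_x(u)$ be the probability that $g(x,X_{1:N},U;A)=1$. Under $P$, the rule accepts $t$ at $x$ with probability $\pi_x(u_t)$.

**Lemma 8.** *Suppose that $\eta\le u\le1-\eta$ on $\{u\ne u'\}$, and put $\chi=(N/\eta)\int(u-u')^2\,dP_X$.*

*(a) $|\pi_x(u)-\pi_x(u')|\le\sqrt\chi$.*

*(b) If also $|u-u'|\le\eta$, then $\pi_x(u')\le e^{6\chi}\pi_x(u)^{3/4}$.*

*For a threshold comparison rule, $\pi_x$ is nondecreasing in its argument.*

*Proof.* Write the likelihood ratio of one pair $(X_i,\mathbb 1_{\{i\in A\}})$ as $1+\zeta$. Under $u$,

$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=\int\frac{(u-u')^2}{u(1-u)}\,dP_X\le\frac{2\chi}N.$$

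The Kullback–Leibler divergence of the $N$ pairs is therefore at most $2\chi$, and Pinsker's inequality gives (a). In case (b), $|\zeta|\le1$, so $\mathbb E(1+\zeta)^4\le1+11\,\mathbb E\zeta^2$. The likelihood ratio of the sample has $L^4$ norm at most $e^{6\chi}$, and Hölder's inequality applies. The last claim follows by coupling the two random sets. □

### A.2 Proof of Theorem 2

Choose $\sigma\in(\sigma_{\rm low},\sigma_{\rm up})$ and $\kappa\in(0,1/2)$ such that

$$\sigma_{\rm low}\le\frac{\sigma}{1+\kappa},\qquad\frac{\sigma}{1-\kappa}\le\sigma_{\rm up},\qquad\sigma r_0\le(1-\kappa)\{\alpha\wedge(1-\alpha)\}.$$

Let $X$ be uniform on $\mathcal X$, and let $\xi$ be independent and uniform on $[-(1-\alpha)/\sigma,\alpha/\sigma]$. Suppose that $Z=\phi_X(\xi)$, where each $\phi_x$ is continuous and piecewise linear with slopes in $[1-\kappa,1+\kappa]$. Then A 1 holds with $q(x)=\phi_x(0)$.

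*A hypercube of laws.* Let $1/h$ be an integer and $\varepsilon=c_0h^\beta$. Partition $\mathcal X$ into cubes $Q_j$ of side $h$ with lower corners $z_j$. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For $\omega\in\{0,1\}^{h^{-d}}$ and $w\ge\varepsilon/\kappa$, let $P_\omega$ be the law given by

$$Z=q_0(X)+\xi+b_\omega(X)\Big(1-\frac{|\xi|}w\Big)_+,\qquad q_0(x)=\frac{Lx_1}2,\qquad b_\omega(x)=\varepsilon\sum_j\omega_j\,\varphi\Big(\frac{x-z_j}h\Big).$$

Its quantile is $q_0+b_\omega$, and $P_\omega\in\mathcal P_\beta$ for small $c_0$.

Let $\omega,\omega'$ differ only in coordinate $j$. Take $x\in z_j+h[1/4,3/4]^d$ and $q_0(x)<t<q_0(x)+\varepsilon$. The two oracles disagree at $(x,t)$, and both conditional densities are at least $\sigma_{\rm low}$ there. Suppose that the procedure's acceptance probabilities at every such $(x,t)$ differ by at most $1/2$. Its two error probabilities then sum to at least $1/2$. Averaging over $\omega$ and integrating over $(x,t)$ gives

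$$\max_\omega\mathbb P_\omega(\mathcal E)\ge2^{-d}\sigma_{\rm low}\,\varepsilon/4.\tag{9}$$

*(i)* Take $w=r_0$. The conditional laws under $\omega$ and $\omega'$ agree outside $Q_j$. On $Q_j$ they have the same support and densities $\sigma(1+O(\varepsilon))$. The divergence between the samples is thus at most $CNh^d\varepsilon^2$. For $1/h=\lceil N^{1/(2\beta+d)}\rceil$ and small $c_0$, Pinsker's inequality gives (9).

*(ii)* Take $w=\varepsilon/\kappa$. The map $\xi\mapsto\xi+b(1-|\xi|/w)_+$ is an increasing bijection of $[-w,w]$ and is the identity elsewhere. Hence the two functions $u_t$ agree outside

$$\{z\in Q_j:|t-q_0(z)|<w\}.$$

This set has volume at most $4wh^{d-1}/L$, and on it both functions are within $\sigma w$ of $\alpha$. Lemma 8(a) applies with $\chi\le CN\varepsilon^3h^{d-1}$. For $1/h=\lceil N^{1/(3\beta+d-1)}\rceil$ and small $c_0$, we have $\chi\le1/4$, and (9) follows.

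*(iii)* For small fixed $a>0$, the following laws belong to $\mathcal P_\beta$:

$$\begin{aligned}P^\flat_\theta:&\quad Z=\langle\theta,X\rangle-a|X|^2+\xi-\kappa|\xi|,&&\theta\in[3a,4a]^d,\\ P^\sharp_\vartheta:&\quad Z=\langle\vartheta,X\rangle+\xi,&&\vartheta\in[a,4a]^d.\end{aligned}$$

Fix $x$ and $\theta$, and put $\vartheta=\theta-2ax$. Subtracting from each score its quantile at $x$ gives

$$D^\sharp=\langle\vartheta,X-x\rangle+\xi,\qquad D^\flat=D^\sharp-a|X-x|^2-\kappa|\xi|.$$

Let $\varepsilon=c_0N^{-2/(d+5)}$, $u(z)=\mathbb P(D^\flat\ge-\varepsilon\mid X=z)$ and $u'(z)=\mathbb P(D^\sharp\ge\varepsilon\mid X=z)$. If $D^\flat\ge-\varepsilon$ and $D^\sharp<\varepsilon$, then

$$|\xi|\le2\varepsilon/\kappa,\qquad|X-x|^2\le2\varepsilon/a,\qquad|\langle\vartheta,X-x\rangle|\le(1+2/\kappa)\varepsilon.$$

Thus $(u-u')_+\le4\sigma\varepsilon/\kappa$. Since $|\vartheta|\ge a$, the set $\{u>u'\}$ has volume at most $C\varepsilon^{(d+1)/2}$, and on it both functions equal $\alpha+O(\varepsilon)$. For small $c_0$, Lemma 8(a) and monotonicity give

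$$\pi_x(u)\le\pi_x(u\wedge u')+C\big(N\varepsilon^{(d+5)/2}\big)^{1/2}\le\pi_x(u')+\tfrac12.$$

With $q$ denoting the quantile of the law in question, this says that

$$\mathbb P^\flat_\theta\{T(x)<q(x)-\varepsilon\}+\mathbb P^\sharp_\vartheta\{T(x)\ge q(x)+\varepsilon\}\ge\tfrac12.$$

Either event gives conditional disagreement probability at least $\sigma_{\rm low}\varepsilon$ at $x$. Average over $\theta$ and then over $x$. For each $x$, the parameter $\vartheta$ is uniform on a subcube of $[a,4a]^d$ of relative volume $3^{-d}$. Hence $(1+3^d)\sup\mathbb P(\mathcal E)\ge\sigma_{\rm low}\varepsilon/2$, the supremum being over the two families. □

### A.3 Proof of Theorem 3

Constants in this proof may depend on $P$. Since the law of $q(X)$ is not singular, there are a set $H\subset\mathcal X$ with $P_X(H)>0$ and a constant $K$ such that

$$P_X(H\cap\{q\in J\})\le K|J|\qquad\text{for every interval }J.$$

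Indeed, take the preimage under $q$ of a set of positive mass that carries no singular mass and on which the density is bounded.

Let $\varepsilon=c_0N^{-1/3}$ with $c_0$ small, and let $P'$ be the law of $(X,Z')$, where

$$Z'=Z+\mathbb 1_{\{X\in H\}}\big(\varepsilon-|Z-q(X)|/2\big)_+.$$

For $X\in H$, this transformation is an increasing bijection of $[q(X)-2\varepsilon,q(X)+2\varepsilon]$, with slopes $3/2$ and $1/2$. It is the identity elsewhere. This has three consequences.

First, $dP'/dP\le2\sigma_{\rm up}/\sigma_{\rm low}$.

Second, $Z'>q(X)$ on $H$ as soon as $Z>q(X)-2\varepsilon/3$. Therefore $\mathbb P\{Z'\le q(X)\}\le1-\alpha-c\varepsilon$.

Third, for every $t$, the functions $u'_t$ and $u_t$ agree outside $H\cap\{|q-t|<2\varepsilon\}$, where both are within $2\sigma_{\rm up}\varepsilon$ of $\alpha$. Lemma 8(b) applies with $\chi\le CN\varepsilon^3$. For small $c_0$, it gives $\pi_x(u'_t)\le2\pi_x(u_t)^{3/4}$ for all $x$ and $t$.

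The rule is valid under $P'$. Put $G=\pi_X(u_Z)$, and note that $Z>q(X)$ exactly when $V>0$. The three facts give

$$c\varepsilon\le\mathbb E\big[\pi_X(u'_{Z'})\,\mathbb 1_{\{Z'>q(X)\}}\big]\le C\,\mathbb E\big[G^{3/4}\mathbb 1_{\{V>0\}}\big].$$

By (1), $\mathbb E[GV\mathbb 1_{\{V>0\}}]\le\mathcal R^2$. Since $V$ has density at most one, Hölder's inequality gives, for every $\delta>0$,

$$\mathbb E\big[G^{3/4}\mathbb 1_{\{V>0\}}\big]\le\delta+\mathcal R^{3/2}\big(\mathbb E[V^{-3}\mathbb 1_{\{V>\delta\}}]\big)^{1/4}\le\delta+\mathcal R^{3/2}\delta^{-1/2}.$$

The infimum over $\delta$ is at most $2\mathcal R$, so $\mathcal R\ge c\varepsilon$. □

## B Proof of Theorem 4

The following bound is used for both constructions.

**Lemma 9.** *Assume A 1 and $N\ge3$, and condition on at most $N+1$ covariates. Let $\mathcal W$ be a family of at most $N^b$ index sets. With probability at least $1-N^{-2}$, for every $W\in\mathcal W$ and $t\in\mathbb R$,*

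$$\Big|\sum_{i\in W}\big(\mathbb 1_{\{Z_i\ge t\}}-u_t(X_i)\big)\Big|\le C_b\,\varepsilon|W|+\lambda/2,\tag{10}$$

*where $C_b$ depends only on $b$.*

*Proof.* For nonempty $W$, the sum $\sum_{i\in W}u_t(X_i)$ decreases continuously from $|W|$ to zero. Choose one level at which it takes each intermediate integer value. Hoeffding's inequality and a union bound control all deviations at these levels by $C\sqrt{|W|\log N}$. By monotonicity, other levels add at most one. Now use the arithmetic–geometric mean inequality and $\varepsilon\lambda=\log N$. □

By Sauer's lemma, this applies to the index sets cut out by simplices, and to differences of sets in $\mathcal B$, with $b$ depending only on $(d,s)$.

*Validity.* Adding an index to $A$ raises each cost in (3) by zero or one, so the increment in (4) lies in $[0,1]$. Consider all $N+1$ observations. If $i\in I$ plays the role of the test point, its rejection probability is

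$$\Phi(\{j\in I:Z_j\ge Z_i\})-\Phi(\{j\in I:Z_j>Z_i\}).$$

For distinct scores, the sum over $i\in I$ telescopes to $\Phi(I)-\Phi(\varnothing)=\alpha|I|$. Summing over cubes and using exchangeability gives miscoverage $\alpha$.

For accuracy we use two direct consequences of (3), valid when $N+1\notin A$:

(a) if some minimizer for $A\cup\{N+1\}$ omits $N+1$, the increment is one and $t$ is rejected;

(b) if some minimizer for $A$ contains $N+1$, the increment is zero and $t$ is accepted.

Fix a cube $Q$ with centre $x_Q$, and put $J_Q=\{t:|t-q(x_Q)|\le C_1h\}$. The map $q$ is Lipschitz and $\varepsilon\le h$. We can therefore choose $C_1$ so that, for large $N$, the following hold throughout $Q$. For $t\notin J_Q$, $u_t-\alpha$ has constant sign and absolute value at least $h+C_b\varepsilon$. For $t\in J_Q$, $\eta\le u_t\le1-\eta$.

*Distant levels.* Let the test covariate lie in $Q$. We have $Nh^{d+1}\asymp\lambda(h/\varepsilon)^2$ and $h/\varepsilon\to\infty$. By Chernoff's inequality, $h(|I|-1)\ge\lambda$ with probability at least $1-1/N$. Work on this event and on the event (10) for the sets $B\setminus\{N+1\}$ and $(I\setminus B)\setminus\{N+1\}$, $B\in\mathcal B$.

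Let $t$ lie above $J_Q$. For the argument $A\cup\{N+1\}$, the cost of a nonempty $B$ exceeds that of $\varnothing$ by at least

$$h(|B|-1)-\lambda/2-1+\lambda\,\mathbb 1_{\{B\ne I\}}\ge0.$$

By (a), $t$ is rejected. If $t$ lies below $J_Q$, the same computation on $I\setminus B$ shows that $I$ is a minimizer for $A$. By (b), $t$ is accepted. Both decisions agree with the oracle, so distant levels contribute $O(1/N)$ to $\mathcal R^2$.

*Nearby levels.* Fix $t\in J_Q$, and now let $I=\{i\le N+1:X_i\in Q\}$. Put

$$v_i=u_t(X_i)-\alpha,\qquad A^*=\{i\in I:Z_i\ge t\},\qquad B^*=\{i\in I:q(X_i)\ge t\}.$$

Let $W_t$ be the set of indices that lie in $\widehat B\triangle B^*$ for every minimizer $\widehat B$ for $A^*$. Let $\mathcal E_{Q,t}$ be the event that $X_{N+1}\in Q$ and the decision at $(X_{N+1},t)$ is wrong.

By (a), a wrong acceptance together with $Z_{N+1}\ge t$ implies $N+1\in W_t$. By (b), so does a wrong rejection together with $Z_{N+1}<t$. The decision at the fixed level $t$ does not use $Z_{N+1}$, and each of these two conditions on $Z_{N+1}$ has conditional probability at least $\eta$. Exchangeability gives

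$$\mathbb E\big[|v_{N+1}|\,\mathbb 1_{\mathcal E_{Q,t}}\big]\le\frac1{\eta(N+1)}\,\mathbb E\sum_{i\in W_t}|v_i|.\tag{11}$$

Write $\mathrm{ex}(B)=\sum_{i\in B\triangle B^*}|v_i|=\sum_{i\in B^*}v_i-\sum_{i\in B}v_i$. Let $p_Q$ be the Taylor polynomial of $q$ at $x_Q$, so that $|p_Q-q|\le C\varepsilon$ on $Q$. Put $\widetilde B=\{i\in I:p_Q(X_i)\ge t\}\in\mathcal B$. Minimality of $\widehat B$, and (10) for $\widehat B\setminus\widetilde B$ and $\widetilde B\setminus\widehat B$, give

$$\mathrm{ex}(\widehat B)\le\mathrm{ex}(\widetilde B)+C_b\varepsilon\,|\widehat B\triangle\widetilde B|+2\lambda.$$

Let $\nu_t$ count the $i\in I$ with $|q(X_i)-t|\le C_2\varepsilon$. Choose $C_2$ so that these indices include $\widetilde B\triangle B^*$ and all others have $|v_i|\ge2C_b\varepsilon$. The right-hand side is then at most $C\varepsilon\nu_t+\mathrm{ex}(\widehat B)/2+2\lambda$. Hence

$$\sum_{i\in W_t}|v_i|\le\mathrm{ex}(\widehat B)\lesssim\varepsilon\nu_t+\lambda.$$

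The failure of (10) adds at most $(N+1)N^{-2}$ to the expectation.

Insert this in (11), integrate over $t\in J_Q$ using the density bound $\sigma_{\rm up}$, and sum over the $h^{-d}$ cubes. Since $\sum_Q\int\nu_t\,dt\le2C_2\varepsilon(N+1)$,

$$\mathcal R^2\lesssim\frac1N+\varepsilon^2+\frac{h^{1-d}\lambda}{N}\lesssim\varepsilon^2,$$

where the last step uses $N\varepsilon^3h^{d-1}\asymp\log N$. □

## C Proofs of Lemma 6 and Theorem 5

### C.1 The tiling lemma

Constants here depend only on $d$, and $\mathbb B$ is the closed unit ball. We use two classical facts.

*John's theorem.* A convex body $\Gamma$ satisfies $e+E\subset\Gamma\subset e+dE$ for some point $e$ and some centred ellipsoid $E$.

*Auerbach's lemma.* In suitable linear coordinates, a symmetric convex body $K$ lies between the unit $\ell_1$ ball and $[-1,1]^d$. Hence there is a parallelepiped between $K/d$ and $K$. Also, for symmetric convex bodies,

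$$K\subset K',\quad|K|\ge\theta|K'|\quad\Longrightarrow\quad K'\subset(d\cdot d!/\theta)K.\tag{12}$$

Indeed, for $z\in K'$, the convex hull of $\pm z$ and the $\ell_1$ ball has volume at least $2^d\|z\|_\infty/d!$, while $|K'|\le2^d/\theta$.

*Step 0: reordering.* Let $j(i)\le i$ be the least $j$ with $|x_i-c_j|\le|x_j-c_j|$. Give $x_i$ the new centre $c_{j(i)}$. This centre is within distance $\Lambda$ of $x_i$, and the new ball lies in $B_{j(i)}$. Sort the points lexicographically by $(j(i),|x_i-c_{j(i)}|)$. If $l$ comes at or after $i$ in the new order, then $l\ge j(l)\ge j(i)$. A tiling for the new sequence is therefore a tiling for the old one.

For such $l$ we also have $|x_l-c_{j(i)}|\ge|x_i-c_{j(i)}|$. This follows from the sorting if $j(l)=j(i)$, and from the minimality of $j(l)$ otherwise. After relabelling, we may assume that the functions

$$a_j(z)=1+|z-c_j|^2-|x_j-c_j|^2$$

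satisfy $a_j(x_k)\ge1$ for all $j\le k$. Note that $a_j(x_j)=1$ and $B_j=\{a_j\le2\}$.

*Step 1: local norms and tiles.* For $j\le k$, put $v_{jk}=(c_j-x_k)/a_j(x_k)$. Then

$$\frac{a_j(x_k+w)}{a_j(x_k)}=1-2\langle v_{jk},w\rangle+\frac{|w|^2}{a_j(x_k)}.\tag{13}$$

We have $|v_{jk}|\le\Lambda$. This is clear if $r=|c_j-x_k|\le\Lambda$, and otherwise $|v_{jk}|\le r/(1+r^2-\Lambda^2)\le\Lambda$. Define

$$\Gamma_k=\operatorname{conv}\big(\mathbb B\cup\{v_{jk}:j\le k\}\big),\qquad\|w\|_k=\max_{v\in\Gamma_k}|\langle v,w\rangle|,\qquad K_k=\{w:\|w\|_k\le1\}.$$

Thus $\mathbb B/\Lambda\subset K_k\subset\mathbb B$. Choose a parallelepiped $\Pi_k$, the *tile* of $k$, with $x_k+K_k/(4d)\subset\Pi_k\subset x_k+K_k/4$. By (13),

$$\tfrac12\le a_j(z)/a_j(x_k)\le2\qquad(z\in\Pi_k,\ j\le k).\tag{14}$$

In particular, $\Pi_k\subset B_k$.

Go through the points in order, and *select* $k$ if $x_k$ lies in no previously selected tile. For selected $k<l$,

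$$\|x_l-x_k\|_k>1/(4d).\tag{15}$$

*Step 2: clusters are small.* Call a set of selected indices a *$b$-cluster* if $\|x_l-x_k\|_k\le b$ for all its members $k<l$. We claim that it has at most $C(b)\log(2\Lambda)$ members.

For members $k<l$ and $j\le k$, (13) gives $a_j(x_l)\le(1+b)^2a_j(x_k)$. Hence

$$|\langle v_{jk},w\rangle|\le\frac{a_j(x_l)\,|\langle v_{jl},w\rangle|+b|w|}{a_j(x_k)}\le b'\|w\|_l,\qquad b'=(1+b)^2+b,$$

so $K_l\subset b'K_k$. Split the cluster into $O(\log(2\Lambda))$ classes according to $\lfloor\log_2|K_l|\rfloor$, and let $k$ be the first member of a class. By (12), $\|\cdot\|_l\le C(b)\|\cdot\|_k$ for every $l$ in that class. By (15), the points of the class are $c(b)$-separated in $\|\cdot\|_k$. They also lie in $x_k+bK_k$. A volume comparison bounds their number by $C(b)$, which proves the claim.

*Step 3: overlap of the tiles.* For selected $l$, let $J_l$ be the set of selected $k\le l$ with $\Pi_k\cap\Pi_l\ne\varnothing$. For $k\in J_l$ we have $|x_k-x_l|\le1/2$. Applying (14) at a common point gives $a_j(x_k)/a_j(x_l)\in[1/4,4]$ for all $j\le k$.

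For $k<k'$ in $J_l$, it follows that $|x_{k'}-x_k|\le1$ and $0<a_j(x_{k'})/a_j(x_k)\le16$ for all $j\le k$. By (13), $\|x_{k'}-x_k\|_k\le8$. So $J_l$ is an $8$-cluster, and $|J_l|\le C\log(2\Lambda)$. Considering the last tile that contains a given point shows that no point lies in more than $C\log(2\Lambda)$ selected tiles. Therefore

$$\sum_{k\text{ selected}}|K_k|\le CD^d\log(2\Lambda).\tag{16}$$

*Step 4: overlap of the dual bodies.* Take $e_k+E_k\subset\Gamma_k\subset e_k+dE_k$ from John's theorem. Since $0\in\Gamma_k$, we have $\Gamma_k\subset2dE_k$. Thus $K_k$ contains the polar of $2dE_k$, and

$$|K_k|\,|E_k|\ge c.\tag{17}$$

Put $\Omega_k=x_k+e_k+E_k/2\subset x_k+\Lambda\mathbb B$. Fix $y\in\mathbb R^d$ and an integer $r$. We claim that the selected $k$ with $y\in\Omega_k$ and $\lfloor|y-x_k|^2\rfloor=r$ form a $4d$-cluster.

Let $k<l$ be two of them, put $w=x_l-x_k$, and consider the affine function

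$$\ell(v)=|v-w|^2-|v|^2=|w|^2-2\langle v,w\rangle.$$

It is at least $-1$ on $\mathbb B$. By (13), $\ell(v_{jk})\ge a_j(x_l)/a_j(x_k)-1\ge-1$ for $j\le k$. So $\ell\ge-1$ on $\Gamma_k$.

At $v=y-x_k$, we have $\ell(v)=|y-x_l|^2-|y-x_k|^2\le1$ and $v+E_k/2\subset\Gamma_k$. For every $e\in E_k$, it follows that

$$-1\le\ell(v+e/2)\le1-\langle e,w\rangle.$$

Thus $\langle e,w\rangle\le2$ on $E_k$, and $\|w\|_k\le4d$, as claimed.

Only $0\le r\le\Lambda^2$ can occur. Each $y$ therefore lies in at most $C\Lambda^2\log(2\Lambda)$ of the sets $\Omega_k$. These sets lie in a cube of side $D+2\Lambda\le3D$, so

$$\sum_{k\text{ selected}}|E_k|\le CD^d\Lambda^2\log(2\Lambda).\tag{18}$$

By (16)–(18) and the Cauchy–Schwarz inequality, the number of selected indices is at most

$$C\sum_{k\text{ selected}}\sqrt{|K_k|\,|E_k|}\le CD^d\Lambda\log(2\Lambda).$$

*Step 5: simplices.* Remove from each selected tile $\Pi_l$ all earlier selected tiles. The remaining pieces are disjoint and cover the points. Piece $l$ lies in $B_l$. It contains no $x_i$ with $i<l$, because such a point lies in a selected tile of index at most $i$.

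The piece is a union of faces of the arrangement formed by the facet hyperplanes of the tiles in $J_l$. There are $O(\log(2\Lambda))$ such hyperplanes. A complete flag of faces is determined by $d$ hyperplanes and $d$ signs. The barycentric subdivision of the faces inside $\Pi_l$ therefore has $O(\log^d(2\Lambda))$ simplices. Those contained in the piece partition it, and we give each of them the index $l$. □

### C.2 Validity in Theorem 5

Fix any $N+1$ observations. Call $i$ *missed* if the rule built from the other $N$ rejects $Z_i$ at $X_i$. A missed $i$ has a ball $B_i=B(c_i;X_i)$ certified at level $Z_i$. Restoring observation $i$ adds at most one to each sum in (6). Writing $n_W$ for the number of all $N+1$ covariates in $W$, we get

$$\#\{k:X_k\in W,\ Z_k\ge Z_i\}\le\alpha'n_W+\lambda+1\qquad\text{for every simplex }W\subset B_i.\tag{19}$$

List the missed points by nondecreasing score. Divide all lengths by $h$ and apply Lemma 6 with $D=1/h$. This is allowed because $1\le\Lambda=h^{1-\beta}\le1/h$. We obtain at most $M$ disjoint simplices covering the missed points.

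If $W$ has index $j$, then $W\subset B_j$, and every missed point in $W$ has score at least $Z_j$. By (19), $W$ contains at most $\alpha'n_W+\lambda+1$ missed points. Their total number is at most

$$\alpha'(N+1)+M(\lambda+1)=\alpha(N+1).$$

The rule is symmetric in the calibration observations, so exchangeability completes the proof. □

### C.3 Accuracy in Theorem 5

By (5), $N\varepsilon^3h^{d-1}=\log^{d+2}N$, and hence $0\le\alpha-\alpha'\le C\varepsilon$. Now let $n_W$ count calibration covariates only. The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) implies that, with probability at least $1-N^{-2}$,

$$n_W\ge NP_X(W)/2-C\log N\qquad\text{for every simplex }W.\tag{20}$$

Work on this event and on the event (10) for simplices. Choose $L'\lesssim1$ such that $|\nabla q|\le L'$ and

$$|q(x+w)-q(x)-\langle\nabla q(x),w\rangle|\le L'|w|^\beta\le L'\varepsilon\,(1+|w|^2/h^2).\tag{21}$$

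The second inequality uses $\beta\le2$.

*Upper bound on $T(x)$.* Take $c=x-h^2\nabla q(x)/(2L'\varepsilon)$, which satisfies $|c-x|\le\Lambda h$. The condition $x+w\in B(c;x)$ is equivalent to

$$L'\varepsilon|w|^2/h^2+\langle\nabla q(x),w\rangle\le L'\varepsilon.$$

By (21), $q\le q(x)+2L'\varepsilon$ on $B(c;x)\cap\mathcal X$. For $t=q(x)+C\varepsilon$ with $C$ large, A 1 gives $u_t\le\alpha'-C_b\varepsilon$ on this set. By (10), the ball is certified. Hence $T(x)<q(x)+C\varepsilon$.

*Lower bound on $T(x)$.* Let $x'$ be the projection of $x$ onto $[\varepsilon/(8d),1-\varepsilon/(8d)]^d$, and put $s_j=\min\{h/(4d),x'_j,1-x'_j\}$. For any centre with $|c-x|\le\Lambda h$, consider the convex subset of $\mathcal X$

$$G=\big\{x'+w:\ |w_j|\le s_j\text{ for all }j,\ \ |\langle\nabla q(x),w\rangle|\le\varepsilon,\ \ \langle w,x-c\rangle\le0\big\}.$$

Since $|x'-x|\le\varepsilon/8$ and $\varepsilon\Lambda=h$, every $z\in G$ satisfies

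$$|z-x|^2+2\langle z-x,x-c\rangle\le(3h/8)^2+h^2/4\le h^2.$$

Thus $G\subset B(c;x)$. By (21), $q\ge q(x)-C\varepsilon$ on $G$.

The box $\{|w_j|\le s_j\}$ has volume at least $h^d\rho(x)/C$. For $w$ uniform on it, $\langle\nabla q(x),w\rangle$ is symmetric, unimodal and bounded by $L'h$. The slab condition therefore retains a fraction at least $\varepsilon/(Ch)$ of the box. By symmetry, the half-space condition retains at least half of what is left. By John's theorem, $G$ contains a simplex $W$ of comparable volume, and so

$$NP_X(W)\gtrsim N\varepsilon h^{d-1}\rho(x)\ge\rho(x)\lambda/\varepsilon.$$

Put $\delta=C_3\varepsilon/\rho(x)$ with $C_3$ large. If $\delta>r_0$, then (8) is trivial. Otherwise $\rho(x)/\varepsilon\ge C_3/r_0$, and (20) gives $n_W\ge NP_X(W)/4$. At $t=q(x)-\delta$, we have $u_t\ge\alpha+\sigma_{\rm low}\delta/2$ on $W$. By (10), the sum in (6) is at least

$$(\sigma_{\rm low}\delta/2-C_b\varepsilon)\,n_W-\lambda/2\ \ge\ C_3\lambda/C-\lambda/2\ >\ \lambda.$$

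No ball is certified, so $T(x)\ge q(x)-\delta$. This proves (8).

*Risk.* On the same event, the coverage error at $x$ is at most $C\varepsilon/\rho(x)$. Since $h^2\le\varepsilon$,

$$\int_{\mathcal X}\rho(x)^{-2}\,dx\le(1+4h^2/\varepsilon)^d\le5^d.$$

Hence $\mathcal R^2\lesssim\varepsilon^2+N^{-2}\lesssim\varepsilon^2$. The power of $\log N$ in $\varepsilon$ is $(d+2)\beta/(3\beta+d-1)\le2$. □

## D Proof of Theorem 7

Given a partition of $\mathcal X$, Mondrian calibration thresholds a cell containing $m_j$ calibration points at their $\lceil(1-\alpha)(m_j+1)\rceil$-th smallest score. The threshold is $+\infty$ if this rank exceeds $m_j$. This is a valid threshold comparison rule (Vovk et al., 2005). Forming the cells from a fitted measure of difficulty follows Boström and Johansson (2020).

**Lemma 10.** *Under A 1, Mondrian calibration with $J$ cells and $m$ observations satisfies*

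$$\mathcal R^2\lesssim\|q-f\|^2_{L^2(P_X)}+J/m$$

*for every function $f$ that is constant on each cell.*

*Proof.* Fix a cell of mass $p_j>0$, with threshold $T_j$ and value $f_j$. Let a bar denote the $P_X$-average over the cell, and put $e(x)=F(T_j\mid x)-(1-\alpha)$. Given $m_j$, the variable $\bar e+1-\alpha$ is a uniform order statistic, or equals one when $T_j=+\infty$. Its mean is within $1/(m_j+1)$ of $1-\alpha$, and its variance is at most $1/(m_j+1)$. Therefore

$$\mathbb E\bar e^2\le\mathbb E\frac2{m_j+1}\le\frac2{mp_j}.$$

Put $\delta=T_j-f_j$ and $e_0(x)=F(q(x)+\delta\mid x)-(1-\alpha)$, so that $|e-e_0|\le\sigma_{\rm up}|q-f_j|$. The function $e_0$ has the sign of $\delta$, and

$$\sigma_{\rm low}(|\delta|\wedge r_0)\le|e_0(x)|\le(\sigma_{\rm up}|\delta|)\wedge1.$$

It follows that $|e_0(x)|\le C|\bar e_0|$, and hence

$$|e(x)|\lesssim|q(x)-f_j|+\overline{|q-f_j|}+|\bar e|.$$

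Square, integrate, and sum over the cells. □

*Lower bounds.* Theorem 2(i) applies to all four families. For $\beta>1$, parts (ii) and (iii) give the first two rows. For the third row, fix any $P\in\mathcal P_\beta$ with a nonconstant affine quantile, and condition on the learning fold. The chosen rule is a valid comparison rule that uses at most $N$ observations. Theorem 3 bounds its risk below by $c_PN^{-1/3}$, with a constant that does not depend on the rule.

*Upper bounds without learning.* For $\beta\le1$, apply Lemma 10 to cubes of side $h\asymp N^{-1/(2\beta+d)}$. For $\beta>1$, use Theorems 4 and 5. When $\beta>2$, Theorem 5 is applied at smoothness two, with $L$ replaced by $\sqrt d\,L$.

*Upper bounds with learning.* Split the sample in half, and fit the local-polynomial quantile estimator of Chaudhuri (1991), truncated to $[-L,L]$. We use its finite-sample bound from Anonymous (2027, Proposition 25). It states that, uniformly over $\mathcal P_\beta$, for large $n$, any $\delta\in(0,1)$ and any bandwidth $b$, with probability at least $1-\delta$,

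$$\|\widehat q-q\|_\infty\lesssim b^\beta+\sqrt{\log(8n/\delta)/(nb^d)}.$$

Taking $\delta=1/n$ and $b=(\log n/n)^{1/(2\beta+d)}$ gives $\mathbb E\|\widehat q-q\|_\infty^2\lesssim(\log N/N)^{2\beta/(2\beta+d)}$.

For the third row, let $f$ be $\widehat q$ rounded to a grid of mesh $N^{-1/3}$, and use the $O(N^{1/3})$ level sets of $f$ as cells. Lemma 10 gives

$$\mathcal R\lesssim(\log N/N)^{\beta/(2\beta+d)}+N^{-1/3}.$$

For the last row, apply Lemma 10 with one cell and $f=0$ to the score $Z-\widehat q(X)$. Given the learning fold, this score satisfies A 1 and has conditional quantile $q-\widehat q$. Hence $\mathcal R\lesssim(\log N/N)^{\beta/(2\beta+d)}+N^{-1/2}$. □
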